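# Global convergence of total variation minimization on manifolds with positive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinmann, Demaret and Storath minimize total variation (TV) functionals for manifold-valued data by cyclic and parallel proximal point algorithms. They prove convergence to a global minimizer in Hadamard spaces, where the functionals are convex. We prove convergence to the global minimizer in the non-convex case, for Riemannian manifolds with any upper curvature bound and data in a ball of explicit radius. For $\ell^p$-TV$^q$ functionals with $p,q>1$, and for $\ell^2$-TV denoising of signals, this radius depends neither on the regularization parameter nor on the number of pixels. It is optimal for $p,q\ge2$. For $\ell^2$-TV denoising of images we obtain global convergence under explicit bounds on the regularization parameter. Counterexamples on the sphere show how far the hypotheses can be relaxed. In particular, $\ell^1$-TV minimization can fail for arbitrarily concentrated data.

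## 1. Introduction

Directions, chromaticities and orientations of rigid bodies are points on spheres or in the rotation group. These data spaces have positive curvature. A standard way to denoise data $f$ with values in a Riemannian manifold $M$ is to minimize

$$J(x)=\frac1p\sum_{i\in\mathcal V}d(x_i,f_i)^p+\alpha\sum_{\{i,j\}\in\mathcal E}\phi\big(d(x_i,x_j)\big),\qquad x\in M^{\mathcal V}.\tag{1.1}$$

Here $p\ge1$, $\alpha>0$, and $(\mathcal V,\mathcal E)$ is a finite graph of maximal degree $\Delta\ge1$. Signals have $\Delta\le2$ and images have $\Delta\le4$. The function $\phi\in C^1[0,\infty)$ is convex and nondecreasing, with $\phi(0)=0$. The choice $\phi(t)=t^q/q$ gives the $\ell^p$-TV$^q$ functional, and $q=1$ is total variation. Huber regularizers are also of this form.

Weinmann, Demaret and Storath [14] introduced three algorithms for (1.1) that are built from geodesic averages. Their main theorem states that, in a locally compact Hadamard space, all three converge to a minimizer for step sizes in $\ell^2\setminus\ell^1$. They also apply the algorithms to data on $S^2$ and $\mathrm{SO}(3)$. There $J$ is not convex, and they leave global convergence open. This question is the subject of the present article.

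### 1.1. Earlier convergence and uniqueness results

The analysis in [14] builds on Bačák's work on sums of convex functions [2]. Pischke [13] recently proved weak convergence of the cyclic algorithm in Hadamard spaces without local compactness. Ohta and Pálfia [12] allow positive curvature, but they assume convex summands. This excludes (1.1), because the distance is not jointly convex on any ball of $S^2$. In the continuous setting, the total variation of sphere-valued curves is not even semiconvex [6].

For the flat circle, Bergmann, Laus, Steidl and Weinmann [3] prove convergence of the cyclic algorithm under smallness conditions on the data, the parameters and the steps. Grohs and Sprecher [7] analyze a different method, iteratively reweighted minimization of a smoothed functional, in Hadamard spaces and on a half-sphere.

Under the curvature bound $\kappa$, the radius $\pi/(2\sqrt\kappa)$ is the classical threshold for uniqueness of harmonic maps and of centers of mass; see Jäger and Kaul [8], Kendall [9] and Afsari [1]. For $p=q=2$, the uniqueness part of our theorem is a discrete form of these results, and we do not regard it as new. For $p$-harmonic maps with small range we refer to [5].

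### 1.2. Global convergence without convexity

We show that all three algorithms converge to the unique global minimizer in four situations. On a unit sphere, with data in a ball of radius $r<\pi/2$, the first three read as follows.

- For $p,q>1$, it suffices that $r<\arcsin\sqrt\beta+\sqrt{\beta(1-\beta)}$, where $\beta=\min\{p,q,2\}-1$.
- For signals with an $\ell^2$ data term and any $\phi$, it suffices that $r\le2/3$.
- For $\ell^2$-TV denoising of images, it suffices that $4\alpha\tan r<1$.

The first two statements hold for every $\alpha$. The fourth situation concerns small $\alpha$ and data that need not lie in a ball. Square summability of the steps is never required.

The proof shows that every stationary point in the ball is a strict local minimizer. Following the idea behind [8], we use a radial weight to move the negative part of the second variation from the edges to the pixels. For $p,q>1$, a suitable weight makes these contributions cancel. For TV they do not cancel. Our main estimate shows that, at a pixel with two neighbors, the remainder is controlled by the data term, however large $\alpha$ is. Convergence then follows with the Moreau envelope as a Lyapunov function, a device due to Davis and Drusvyatskiy [4] in linear spaces.

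### 1.3. Organization of the article

Section 2 recalls the algorithms. Section 3 states and proves the convergence theorems. Section 4 specializes them to concrete data spaces and gives the counterexamples.

## 2. Algorithms for TV minimization

### 2.1. Splitting and proximal mappings

We give $M^{\mathcal V}$ the product metric and write $\log_x=\exp_x^{-1}$. We split $J=J_1+\dots+J_N$. Here $J_1$ is the data term, and each other summand collects the terms of a set of pairwise disjoint edges. By $\operatorname{prox}_{\lambda J_l}x$ we mean a minimizer of $\lambda J_l+\frac12d(x,\cdot)^2$ over $M^{\mathcal V}$.

These mappings are computed in [14, Section 2]. We need the formulas only for $\ell^2$-TV. There the data step moves $x_i$ towards $f_i$ along a shortest geodesic and divides their distance by $1+\lambda$. An edge step moves $x_i$ and $x_j$ towards each other, each by $\min\{\alpha\lambda,d(x_i,x_j)/2\}$.

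### 2.2. The cyclic algorithm and the two parallel algorithms

The *cyclic* and the *parallel* algorithm are, respectively,

$$x^{k+1}=\operatorname{prox}_{\lambda_kJ_N}\cdots\operatorname{prox}_{\lambda_kJ_1}x^k,\qquad x^{k+1}=\operatorname{mean}\big(\operatorname{prox}_{\lambda_kJ_1}x^k,\dots,\operatorname{prox}_{\lambda_kJ_N}x^k\big).$$

The mean of $z_1,\dots,z_N$ is a minimizer of $\sum_ld(\cdot,z_l)^2$. The *fast parallel* algorithm replaces it by a fixed nested sequence of two-point geodesic averages in which each $z_l$ has total weight $1/N$. Throughout we assume

$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty.\tag{2.1}$$

## 3. Convergence under an upper curvature bound

Let $M$ be complete and connected, with sectional curvature at most $\kappa>0$ and injectivity radius $\operatorname{inj}M>0$. Put

$$\iota=\min\{\operatorname{inj}M,\ \pi/\sqrt\kappa\},\qquad R(\beta)=\arcsin\sqrt\beta+\sqrt{\beta(1-\beta)}.$$

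Note that $R(1)=\pi/2$. We call $x$ *stationary* if all one-sided directional derivatives of $J$ at $x$ are nonnegative.

**Theorem 3.1.** *Let the data lie in a closed ball $B$ with center $o$ and radius $0<r<\iota/2$. Assume one of the following.*

- **(A)** *$p>1$, $\phi(t)=t^q/q$ with $q>1$, and $\sqrt\kappa\,r<R(\beta)$ for $\beta=\min\{p,q,2\}-1$.*
- **(B)** *$p=2$, $\Delta\le2$, and $\sqrt\kappa\,r\le2/3$.*
- **(C)** *$p=2$ and $\Delta\,\alpha\,\phi'(2r)\sqrt\kappa\,\tan(\sqrt\kappa\,r)<1$.*

*Then $J$ has a unique minimizer $x^*$ on $M^{\mathcal V}$. It lies in $B^{\mathcal V}$ and is the only stationary point there. The cyclic, the parallel and the fast parallel algorithm converge to $x^*$ from every starting point in $B^{\mathcal V}$, in particular from $f$.*

The second theorem restricts only the jumps of the data.

**Theorem 3.2.** *Consider the $\ell^2$-TV functional. Let $\delta=\max_{\{i,j\}\in\mathcal E}d(f_i,f_j)$ and $\bar\lambda=\sup_k\lambda_k$. If*

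$$\delta+4\Delta\alpha(1+2\bar\lambda)<\iota,$$

*then $J$ has a unique minimizer on $M^{\mathcal V}$, and the three algorithms started at $f$ converge to it.*

By rescaling the metric we assume $\kappa=1$ from now on. In case (A) this changes $J$, $\alpha$ and the $\lambda_k$ by constant factors. For $p=2$ it replaces $\phi$ by $\kappa\phi(\cdot/\sqrt\kappa)$ and leaves the $\lambda_k$ unchanged.

We regard Hessians as quadratic forms and use two standard facts [10, Chapters 10 and 11]. The first is Hessian comparison. If $\rho$ is the distance from a point and $0<\rho<\iota$, then

$$\operatorname{Hess}\rho\,(v)\ge\cot\rho\,\big(|v|^2-\langle v,\nabla\rho\rangle^2\big),\qquad\operatorname{Hess}\tfrac12\rho^2\,(v)\ge\rho\cot\rho\,|v|^2.\tag{3.1}$$

The second inequality also holds at $\rho=0$, with $\rho\cot\rho$ read as $1$.

The second fact is the second variation formula. Let $c:[0,\ell]\to M$ be a unit speed geodesic with $0<\ell<\iota$, and let $v_0,v_1$ be tangent vectors at its endpoints. Let $Y$ be the Jacobi field whose boundary values are the normal components $v_0^\perp,v_1^\perp$. Then the distance function on $M\times M$ satisfies

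$$\operatorname{Hess}d\,(v_0,v_1)\ge\int_0^\ell\big(|Y'|^2-|Y|^2\big)\,dt.\tag{3.2}$$

### 3.1. Two geometric lemmas

The first lemma confines minimizers and iterates to the ball. Retractions of this kind are well known; compare [11].

**Lemma 3.3.** *Let $B$ be a closed ball of radius $0<r<\iota/2$. There is a 1-Lipschitz retraction $\Pi:M\to B$ with $d(\Pi z,b)<d(z,b)$ for all $z\notin B$ and $b\in B$. Moreover, $B$ contains the unique shortest geodesic between any two of its points, and it contains all means of its points.*

*Proof.* Let $o$ be the center and choose $2r<r_1<\iota$. Let $\theta(t)=t$ on $[0,r]$, and let $\theta$ decrease affinely to $0$ on $[r,r_1]$. For unit vectors $e$ and $t\le r_1$ put $\Pi(\exp_ote)=\exp_o\theta(t)e$. Put $\Pi=o$ elsewhere.

For $r<t<r_1$ we have $|\theta'|<1$ and $\theta(t)<t<\pi-\theta(t)$. By (3.1), $|Y(t)|/\sin t$ is nondecreasing for normal Jacobi fields that vanish at $o$. With the Gauss lemma, the differential of $\Pi$ at radius $t$ therefore has norm at most $\max\{|\theta'|,\sin\theta(t)/\sin t\}<1$.

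So $\Pi$ lengthens no curve, and it strictly shortens every nonconstant geodesic that meets $M\setminus B$. All claims follow, since $2r<\operatorname{inj}M$. ∎

The second lemma bounds the second variation of an edge by terms at its endpoints.

**Lemma 3.4.** *Let $c,v_0,v_1$ be as in (3.2), and let $\gamma\in C^1[0,\ell]$.*

*(i) If $\gamma'\le-1-\gamma^2$, then*

$$\operatorname{Hess}d\,(v_0,v_1)\ge\gamma(\ell)|v_1^\perp|^2-\gamma(0)|v_0^\perp|^2.$$

*(ii) If $0<\beta\le a-1$, $\gamma'<-\max\{1+\gamma^2,\gamma^2/\beta\}$ and $(v_0,v_1)\ne0$, then*

$$\operatorname{Hess}\tfrac1ad^a\,(v_0,v_1)>\ell^{a-1}\big(\gamma(\ell)|v_1|^2-\gamma(0)|v_0|^2\big).$$

*Proof.* For $b>0$, integration by parts gives Picone's identity

$$b\int|Y'|^2=\big[\gamma|Y|^2\big]_0^\ell+\frac1b\int|bY'-\gamma Y|^2-\int\Big(\gamma'+\frac{\gamma^2}b\Big)|Y|^2.$$

Taking $b=1$ and using (3.2) proves (i).

For (ii), let $y$ be the affine function with $y(0)=\langle v_0,\dot c(0)\rangle$ and $y(\ell)=\langle v_1,\dot c(\ell)\rangle$. Then

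$$\operatorname{Hess}\tfrac1ad^a=\ell^{a-1}\Big(\operatorname{Hess}d+(a-1)\int y'^2\Big).$$

Apply the identity to $Y$ with $b=1$ and to $y$ with $b=\beta$, and add. The inequality is strict because $Y$ and $y$ do not both vanish identically. ∎

The choice $\gamma(t)=\tan(\ell/2-t)$ in (i) gives

$$\operatorname{Hess}d\,(v_0,v_1)\ge-\tan(\ell/2)\big(|v_0|^2+|v_1|^2\big).\tag{3.3}$$

### 3.2. Stationary points are strict local minimizers

In this subsection $B$ is the ball of Theorem 3.1 and $\rho=d(o,\cdot)$. We use radial vector fields $Z=-w(\rho)\nabla\rho$ with $w\ge0$. Along a unit speed geodesic $c$ in $B$, put $\gamma=\langle Z,\dot c\rangle=-w\dot\rho$. By (3.1),

$$\gamma'\le-w'\dot\rho^2-w\cot\rho\,(1-\dot\rho^2).\tag{3.4}$$

Our fields are $C^1$ on $B$, so the estimates derived from (3.4) extend to $o$ by continuity.

**Proposition 3.5.** *In case (A), every stationary point $x\in B^{\mathcal V}$ is a strict local minimizer of $J$.*

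*Proof.* Let $w_0$ solve $w_0'=\max\{1+w_0^2,w_0^2/\beta\}$ with $w_0(0)=0$. It exists up to the time

$$\int_0^\infty\frac{dw}{\max\{1+w^2,w^2/\beta\}}=R(\beta).$$

It satisfies $w_0\ge\tan$, with equality near $0$. Choose $\eta>1$ with $\eta r<R(\beta)$ and put $w(\rho)=w_0(\eta\rho)$. Then $w(\rho)\ge\tan(\eta\rho)\ge\eta\tan\rho$, and (3.4) gives

$$\gamma'\le-\eta\big(\max\{1+w^2,w^2/\beta\}\,\dot\rho^2+1-\dot\rho^2\big)\le-\eta\max\{1+\gamma^2,\gamma^2/\beta\}.$$

Hence Lemma 3.4(ii) applies in $B$, with $a=p$ and with $a=q$.

Let $S$ be the sum of those terms of (1.1) whose distance is positive at $x$. Let $\mathcal V_+$ be the set of pixels that occur in these terms. The other terms are nonnegative, and they vanish at $x$ together with their gradients. So $S$ is smooth near $x$ and $\nabla S(x)=0$.

Apply Lemma 3.4(ii) to each term of $S$, taking $v_1=0$ at the data points. The gradient of $d^a/a$ is $\ell^{a-1}(-\dot c(0),\dot c(\ell))$. Summation therefore gives

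$$\operatorname{Hess}S\,(v)>\sum_{i\in\mathcal V_+}\big\langle Z(x_i),\nabla_{x_i}S(x)\big\rangle\,|v_i|^2=0$$

whenever $(v_i)_{i\in\mathcal V_+}\ne0$. Thus $S$ has a strict local minimum in these variables.

For $i\notin\mathcal V_+$ we have $x_i=f_i$, and the data term becomes positive as soon as $x_i$ moves. Hence $x$ is a strict local minimizer of $J$. ∎

We turn to $p=2$ and general $\phi$. For the rest of this subsection let $Z=-\tan\rho\,\nabla\rho$. Then (3.4) gives $\gamma'\le-1-\gamma^2$.

For $x\in B^{\mathcal V}$ put $u_i=\log_{x_i}f_i$. A *balanced system of forces* at $x$ assigns a vector $\xi_{ij}\in T_{x_i}M$ to each ordered pair of neighbors, such that

- $\xi_{ij}$ points towards $x_j$ and has length $\alpha\phi'(d(x_i,x_j))$ if $x_i\ne x_j$;
- $\xi_{ij}=-\xi_{ji}$ and $|\xi_{ij}|\le\alpha\phi'(0)$ if $x_i=x_j$;
- $u_i+\sum_j\xi_{ij}=0$ for every $i$.

Every stationary point has such a system. Indeed, the derivative of $J$ in the direction $v$ is a linear function of $v$ plus the terms $\alpha\phi'(0)|v_j-v_i|$ of the edges with $x_i=x_j$. This convex function is minimal at $v=0$, and the sum rule for subdifferentials provides the $\xi_{ij}$.

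For $\xi\ne0$, let $v^{\perp\xi}$ be the component of $v$ orthogonal to $\xi$. Put

$$\Phi(\xi,v)=\langle Z,\xi\rangle\,|v^{\perp\xi}|^2,\qquad\Phi(0,v)=0.$$

To each pixel we attach the quadratic form

$$Q_i(v)=\operatorname{Hess}\tfrac12d(\cdot,f_i)^2\,(v)-\sum_j\Phi(\xi_{ij},v),\qquad v\in T_{x_i}M.$$

**Lemma 3.6.** *Suppose that $x\in B^{\mathcal V}$ has a balanced system of forces for which all $Q_i$ are positive definite. Then $x$ is a strict local minimizer of $J$.*

*Proof.* For each edge term we construct a smooth lower bound near $x$ with three properties. It is exact at $x$, its gradient at $x$ is $(-\xi_{ij},-\xi_{ji})$, and its Hessian at $x$ is at least $-\Phi(\xi_{ij},v_i)-\Phi(\xi_{ji},v_j)$.

If $\ell=d(x_i,x_j)>0$, take $\alpha\phi(\ell)+\alpha\phi'(\ell)(d(y_i,y_j)-\ell)$ and use Lemma 3.4(i). If $x_i=x_j$ and $\xi_{ij}=0$, take $0$.

In the remaining case let $e=\xi_{ij}/|\xi_{ij}|$. Let $b$ be the signed distance, with $\nabla b(x_i)=e$, from the hypersurface

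$$\big\{\exp_{x_i}\big(v-\tfrac12\langle Z,e\rangle|v|^2e\big):\ v\perp e,\ |v|\text{ small}\big\}.$$

Near $x_i$ the function $b$ is smooth and 1-Lipschitz. Since $|\nabla b|=1$, the vector $e$ lies in the kernel of its Hessian at $x_i$. Expanding $b=0$ along the hypersurface then gives $\operatorname{Hess}b\,(v)=\langle Z,e\rangle|v^{\perp e}|^2$ at $x_i$. As $\alpha\phi(t)\ge|\xi_{ij}|t$, the function $|\xi_{ij}|(b(y_j)-b(y_i))$ is a lower bound with the three properties.

Adding the data term to these lower bounds gives a smooth minorant of $J$ that is exact at $x$. Its gradient at $x$ vanishes, and its Hessian is at least $\sum_iQ_i(v_i)$. ∎

The next lemma is the central estimate. Part (ii) puts no restriction on the size of the forces.

**Lemma 3.7.** *For a balanced system of forces, $Q_i$ is positive definite if*

*(i) $\Delta\alpha\phi'(2r)\tan r<1$, or*

*(ii) the pixel $i$ has at most two neighbors and $r\le2/3$.*

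*Proof.* Write $u=u_i$ and $D=|u|$, and evaluate $\rho$ and $Z$ at $x_i$. For $D>0$ put $n=u/D$ and $Z_n=\langle Z,n\rangle$.

The function $h=\cos d(o,\cdot)$ has gradient $hZ$. Along the geodesic from $x_i$ to $f_i$ it thus satisfies $h''+h=h(\gamma'+\gamma^2+1)\le0$. Integration against $\sin(D-t)$ over $[0,D]$ gives

$$\cos r\le h(f_i)\le\cos\rho\,(\cos D+Z_n\sin D).\tag{3.5}$$

(i) The number $\Phi(\xi,v)$ differs from $\langle Z,\xi\rangle|v|^2$ by at most $|Z||\xi||v|^2$. By (3.1), the balance of forces, (3.5) and $D\ge\sin D$,

$$Q_i(v)\ge\big(D\cot D+\langle Z,u\rangle-\Delta\alpha\phi'(2r)\tan\rho\big)|v|^2\ge\frac{\cos r-\Delta\alpha\phi'(2r)\sin r}{\cos\rho}\,|v|^2.$$

This also holds for $D=0$. The last coefficient is positive.

(ii) Call the two forces $\xi_1,\xi_2$, taking a missing force to be zero. Then $\xi_1=-\xi_2-u$. Since $\Phi$ is odd in $\xi$, the claim is clear for $D=0$. So let $D>0$.

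The function $\Phi(\cdot,v)$ is Lipschitz, and it is smooth away from the origin. Write $e=\xi/|\xi|$ and $v=v_ee+v^\perp$ with $v^\perp\perp e$. The derivative with respect to $\xi$ in the direction $n$ is

$$\partial_n\Phi(\xi,v)=Z_n|v^\perp|^2-2\langle Z,e\rangle\,v_e\,\langle v^\perp,n\rangle.$$

It does not depend on $|\xi|$. We have $-\Phi(\xi_1,v)-\Phi(\xi_2,v)=\Phi(\xi_1+u,v)-\Phi(\xi_1,v)$, and hence

$$Q_i(v)\ge D\int_0^1\big(\cot D\,|v|^2+\partial_n\Phi(\xi_1+tu,v)\big)\,dt.\tag{3.6}$$

Let $\zeta=(|Z|^2-Z_n^2)^{1/2}$, and let $\vartheta\in[0,\pi/2]$ be the angle between the lines spanned by $e$ and $n$. Then $|\langle v^\perp,n\rangle|\le|v^\perp|\sin\vartheta$, and

$$2|\langle Z,e\rangle|\sin\vartheta\le\zeta+|Z_n|\sin2\vartheta-\zeta\cos2\vartheta\le\zeta+|Z|.$$

So the integrand in (3.6) is at least

$$\cot D\,v_e^2+(\cot D+Z_n)|v^\perp|^2-(|Z|+\zeta)\,|v_e|\,|v^\perp|.$$

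Since $D\le2r<\pi/2$, it remains to prove

$$4\cot D\,(\cot D+Z_n)>(|Z|+\zeta)^2.\tag{3.7}$$

Write $Z_n=\tan s$ with $|s|\le\rho$. Define $a\in[0,\pi/2)$ by $\cos a=\cos s\cos r/\cos\rho$. Then $|s|\le a\le r$. Inequality (3.5) says that $\cos(D-s)\ge\cos a$, so $0<D\le a+s\le2a$. In particular,

$$\frac{\cos D}{\cos s}\ge\cos a-\sin a\tan s\ge\frac{\cos2a}{\cos a}.$$

With $t=\tan a$ we obtain

$$4\cot D\,(\cot D+Z_n)=\frac{4\cos D\cos(D-s)}{\cos s\,\sin^2D}\ge\frac{4\cos2a}{\sin^22a}=\frac{1-t^4}{t^2}.$$

Put $T=\tan r$ and $W=(T^2-t^2)^{1/2}$. Then $|Z|\le T$ and

$$\zeta^2=\sec^2\rho-\sec^2s=\frac{\cos^2r}{\cos^2\rho}\,(\sec^2r-\sec^2a)\le W^2.$$

Finally,

$$t^4+t^2(T+W)^2=2T(T-W)(T+W)^2\le\tfrac{64}{27}T^4<1,$$

because the maximum in $W$ is attained at $T/3$, and $T\le\tan\frac23<0.8$. This proves (3.7). ∎

### 3.3. A convergence criterion for the three algorithms

We call $K=\prod_iB_i$ a *box* if each $B_i$ is a closed ball of positive radius less than $\iota/2$ that contains $f_i$, and if $d(x_i,x_j)<\iota$ for all $x\in K$ and all edges. By Lemma 3.3, a box is compact and geodesically convex. The function $d^2$ is smooth near $K\times K$.

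The functions $J$ and $J_l$ have a common Lipschitz constant $L$ on $K$. They are also semiconvex: there are $\omega_l\ge0$ such that

$$J_l(c(t))\le(1-t)J_l(c(0))+tJ_l(c(1))+\tfrac{\omega_l}2\,t(1-t)\,d(c(0),c(1))^2\tag{3.8}$$

for all shortest geodesics $c:[0,1]\to K$. To see this, consider one of the distances in (1.1) along $c$. Where it is positive, (3.3) bounds its second derivative from below. Where it vanishes, the constant $0$ supports it from below. So it is semiconvex, and composition with a convex, nondecreasing Lipschitz function preserves this property.

Put $\omega=\sum_l\omega_l$. For $\mu>0$ and $x\in K$ define the Moreau envelope

$$\hat J(x)=\min_{y\in K}\Big(J(y)+\frac1{2\mu}d(x,y)^2\Big).\tag{3.9}$$

All minimizers lie within $2\mu L$ of $x$. Near $x$, the Hessian of $\frac12d(x,\cdot)^2$ is at least $\frac12$ by (3.1). For small $\mu$, uniformly in $x$, the objective is therefore strictly convex between any two minimizers. So there is only one minimizer $Px$. By compactness, $P:K\to K$ and $\hat J$ are continuous. We fix such a $\mu$ with $\mu\omega\le\frac12$. Note that

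$$J(Px)+\frac1{2\mu}d(x,Px)^2=\hat J(x)\le J(x)\le\hat J(x)+2\mu L^2.\tag{3.10}$$

**Lemma 3.8.** *Suppose that all points computed by one of the algorithms lie in $K$. There are $c,C>0$, independent of the steps, such that $d(x^k,x^{k+1})\le C\lambda_k$ and*

$$\hat J(x^{k+1})\le\hat J(x^k)-c\lambda_k\,d(x^k,Px^k)^2+C\lambda_k^2.\tag{3.11}$$

*Proof.* The constant $C$ may change from line to line. Taylor's formula gives

$$d(z,y)^2\le d(x,y)^2+2\langle\log_zx,\log_zy\rangle+Cd(x,z)^2\qquad(x,y,z\in K).\tag{3.12}$$

Let $z=\operatorname{prox}_{\lambda J_l}x$ with $x,z\in K$. Comparing $z$ with $x$ shows that $d(x,z)\le2\lambda L$. Varying $z$ towards $y$ and using (3.8) shows that

$$\langle\log_zx,\log_zy\rangle\le\lambda\big(J_l(y)-J_l(z)+\tfrac{\omega_l}2d(z,y)^2\big).$$

All points computed in the $k$th iteration lie within $C\lambda_k$ of $x^k$. For the mean $m$, this follows from $\sum_ld(m,z_l)^2\le\sum_ld(x^k,z_l)^2$. The last bracket is Lipschitz in $z$. So each proximal step $x\mapsto z$ of this iteration satisfies

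$$d(z,y)^2\le d(x,y)^2+2\lambda_k\big(J_l(y)-J_l(x^k)+\tfrac{\omega_l}2d(x^k,y)^2\big)+C\lambda_k^2.$$

For the cyclic algorithm we add these inequalities. For the parallel algorithms, let $m$ be a mean or a two-point geodesic average of points $z_l$ with weights $\theta_l$. Then $\sum_l\theta_l\log_mz_l=0$, and (3.12) gives

$$d(m,y)^2\le\sum_l\theta_l\,d(z_l,y)^2+C\lambda_k^2.$$

We apply this once for the mean and repeatedly for the fast variant. In all cases,

$$d(x^{k+1},y)^2\le d(x^k,y)^2+2\sigma\lambda_k\big(J(y)-J(x^k)+\tfrac\omega2d(x^k,y)^2\big)+C\lambda_k^2,$$

where $\sigma=1$ or $\sigma=1/N$.

Now take $y=Px^k$. By (3.10), the bracket is at most $-d(x^k,y)^2/(4\mu)$. Using $y$ as a competitor in the definition of $\hat J(x^{k+1})$ gives (3.11). ∎

**Proposition 3.9.** *Suppose that every fixed point of $P$ is a strict local minimizer of $J|_K$. Then $P$ has exactly one fixed point $x^*$, and it is the unique minimizer of $J|_K$. Each of the algorithms converges to $x^*$, provided that all points it computes lie in $K$.*

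*Proof.* By (3.10), $d(P^nx,P^{n+1}x)\to0$ for every $x\in K$. Hence each orbit has a cluster point that is fixed.

Let $z$ be a fixed point. Choose $\varepsilon_0>0$ such that $z$ is the only minimizer of $J|_K$ on its closed $\varepsilon_0$-ball. For small $\varepsilon<\varepsilon_0$, the map $P$ sends the $\varepsilon$-ball into the $\varepsilon_0$-ball. As $P$ does not increase $J$, it maps the set

$$\big\{x\in K:\ d(x,z)<\varepsilon,\ \ J(x)<\inf\{J(y):y\in K,\ \varepsilon\le d(y,z)\le\varepsilon_0\}\big\}$$

into itself. So each fixed point has arbitrarily small invariant open neighborhoods.

It follows that $\lim_nP^nx$ exists for every $x$ and depends continuously on $x$. The set of fixed points is the image of $K$ under this limit map, so it is compact and connected. A point that maximizes $J$ on this set is isolated in it, because it is a strict local minimizer. Hence the set is a single point $x^*$.

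By (3.10), every minimizer of $J|_K$ or of $\hat J$ is fixed. So $x^*$ is the unique minimizer of both, and the common minimal value is $J^*=J(x^*)$.

Let $\eta>0$. On the compact set $\{\hat J\ge J^*+\eta\}$, the function $d(x,Px)$ has a positive lower bound. For large $k$, (3.11) shows that $\hat J$ drops by at least a fixed multiple of $\lambda_k$ when $x^k$ lies in this set. Otherwise $\hat J$ rises by at most $\eta$. Since $\sum_k\lambda_k=\infty$, we get $\limsup_k\hat J(x^k)\le J^*+2\eta$. Thus $\hat J(x^k)\to J^*$, and $x^k\to x^*$ by compactness. ∎

### 3.4. Proofs of the convergence theorems

*Proof of Theorem 3.1.* The set $K=B^{\mathcal V}$ is a box. Let $x\in K$ and $y\notin K$. Applying $\Pi$ to each component of $y$ increases no $J_l$, and it strictly decreases both $J_1(y)$ and $d(x,y)$. This has three consequences:

1. $J$ attains its minimum on $M^{\mathcal V}$, and only in $K$.
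2. The proximal steps preserve $K$. By Lemma 3.3, so do the averages.
3. $Px$ minimizes the objective in (3.9) over all of $M^{\mathcal V}$.

By the third statement, every fixed point of $P$ is stationary. It is then a strict local minimizer, by Proposition 3.5 in case (A) and by Lemmas 3.6 and 3.7 in cases (B) and (C). Proposition 3.9 gives uniqueness and convergence.

Finally, let $x\in K$ be stationary. By (3.8), $J(y)\ge J(x)-\frac\omega2d(x,y)^2$ on $K$. So $Px=x$, and $x=x^*$. ∎

*Proof of Theorem 3.2.* Put $r_0=\Delta\alpha(1+\bar\lambda)$ and $r=\Delta\alpha(1+2\bar\lambda)$. Let $K$ be the product of the closed balls $B_i$ of radius $r$ around the $f_i$. On $K$, neighbors have distance at most $\delta+2r<\iota$, so $K$ is a box.

Since $\delta/2+r<\pi/2-r$, we have $\Delta\alpha\tan(\delta/2+r)<r\cot r$. By (3.1), (3.3) and the argument for (3.8), $J$ is strongly convex on $K$. Every fixed point of $P$ is therefore the unique minimizer of $J|_K$.

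Global minimizers exist by coercivity, and they lie in $K$. Indeed, if $d(x_i,f_i)>\Delta\alpha$, then moving $x_i$ slightly towards $f_i$ decreases $J$.

It remains to show that the algorithms stay in $K$. We prove $d(x_i^k,f_i)\le r_0$ by induction, using Section 2.1 and

$$\frac{r_0}{1+\lambda_k}+\Delta\alpha\lambda_k\le r_0.\tag{3.13}$$

For the cyclic algorithm, (3.13) covers all intermediate points as well. For the parallel algorithms, the $i$th components of the $N$ proximal points lie within $r_0+\alpha\lambda_k\le r$ of $f_i$. By (3.13), their average distance from $f_i$ is at most $r_0$. The function $d(\cdot,f_i)$ is convex on $B_i$, so Jensen's inequality gives the same bound for the mean and for the nested average. Now Proposition 3.9 applies. ∎

## 4. Applications and counterexamples

### 4.1. Spheres, rotations and Cartan–Hadamard manifolds

For unit spheres we take $\kappa=1$ and $\iota=\pi$. For $\mathrm{SO}(3)$, with the rotation angle as distance, we take $\kappa=1/4$ and $\iota=\pi$. Theorem 3.1 gives the following sufficient conditions, always with $r<\pi/2$.

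| Functional | Sphere | $\mathrm{SO}(3)$ |
|---|---|---|
| $\ell^p$-TV$^q$ with $p,q\ge2$, any $\alpha$ | no further condition | no further condition |
| $\ell^2$-TV or $\ell^2$-Huber, signals, any $\alpha$ | $r\le2/3$ (about $38^\circ$) | $r\le4/3$ (about $76^\circ$) |
| $\ell^2$-TV, images | $4\alpha\tan r<1$ | $2\alpha\tan(r/2)<1$ |

On a Cartan–Hadamard manifold, $\kappa$ may be taken arbitrarily small, so the conditions on $r$ and $\alpha$ disappear. For the functionals in (A)–(C) this recovers the theorem of [14] on such manifolds, under the weaker step size condition (2.1).

### 4.2. Limits of the theorem on $S^2$

Let $M=S^2$ and $K=B^{\mathcal V}$ with $r<\pi/2$. We call a relatively open set $U\subset K$ a *trap* for $x^0\in U$ if $J(x^0)<\min_{\partial U}J$ and $\overline U$ contains no global minimizer.

**Lemma 4.1.** *If $U$ is a trap for $x^0$ and $\sum_k\lambda_k^2$ is small enough, then the three algorithms started at $x^0$ stay in $U$. In particular, they do not converge to a global minimizer.*

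*Proof.* Let $J\ge J(x^0)+3\eta$ on $\partial U$, with $\eta>0$. Choose $\mu$ so small that $2\mu L^2\le\eta$. By (3.10) and (3.11),

$$J(x^k)\le J(x^0)+\eta+C\sum_l\lambda_l^2\le J(x^0)+2\eta.$$

Since $d(x^k,x^{k+1})\le C\lambda_k$ is small, $J<J(x^0)+3\eta$ on the geodesic from $x^k$ to $x^{k+1}$. So this geodesic avoids $\partial U$. ∎

Such steps exist in $\ell^2\setminus\ell^1$, for instance $\lambda_k=\varepsilon/(k+1)$.

**Example 4.2 ($\ell^1$-TV, and exponents near 1).** Consider a $2\times2$ image whose data, in cyclic order, are the vertices of a regular spherical quadrilateral with center $o$ and small circumradius $r$. Its side $\ell(r)$ satisfies $\cos\ell=\cos^2r$, so $\ell(r)=\sqrt2\,(r-r^3/12+O(r^5))$. Let $J^{(1)}$ be the $\ell^1$-TV functional with parameter $\alpha_0=(1+r^2/6)/\sqrt2$. Then

$$J^{(1)}(f)-J^{(1)}(o,o,o,o)=4\alpha_0\ell-4r=r^3/3+O(r^5).$$

At each vertex, the two unit vectors along the sides have a sum of length $\ell'(r)$. Moreover, $1-\alpha_0\ell'(r)=r^2/12+O(r^4)$. For $x\in K$ with $D=d(x,f)\le r/26$, Taylor's formula and (3.3) give

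$$J^{(1)}(x)-J^{(1)}(f)\ge\frac{r^2}{13}D-rD^2\ge\frac{r^2}{26}D.$$

So $\{D<r/26\}$ is a trap for $f$, which is the starting point used in [14].

For $p,q\in[1,2]$ take $\alpha=\alpha_0(q/p)r^{p-q}$. On $K$, the functional $pr^{1-p}J$ differs from $J^{(1)}$ by at most $Cr(\max\{p,q\}-1)$. Both margins of the trap are of order $r^3$. So it persists if $\max\{p,q\}-1\le cr^2$, for an absolute constant $c>0$.

Thus no positive radius works for $\ell^1$-TV. For $p=q\to1$, the order of the radius $R(p-1)\sim2\sqrt{p-1}$ in (A) is optimal.

**Example 4.3 (the radius $\pi/2$).** Put the four data points equidistantly on the equator, and let $p>1$. Any point has distances $t$ and $\pi-t$ from two antipodal data points. So the two poles are the only minimizers of $\sum_id(\cdot,f_i)^p$. As $\alpha\to\infty$, the minimizers of the $\ell^p$-TV$^q$ functional approach the corresponding constant images.

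For large $\alpha$ there are therefore at least two minimizers, by reflection, and none lies on the equator. The cyclic algorithm started at $f$ never leaves the equator, if geodesics between antipodal points are chosen in it. So $r<\pi/2$ is optimal for $p,q\ge2$.

**Example 4.4 (signals).** Let $\pi/4<r<\pi/2$. Choose $b\in B$ and an interior point $m$ of $B$ with $d(m,b)>\pi/2$. Let $c$ be the unit speed geodesic through $m=c(0)$ that is orthogonal to the direction of $b$. Since $\cos d(c(t),b)=\cos t\cos d(m,b)$, the distance $d(c(t),b)$ strictly decreases in $|t|$ near $0$.

For small $\varepsilon$ put $a=c(-\varepsilon)$ and $a'=c(2\varepsilon)$. The signal consists of $H$ copies of $a$, then $b$, then $H$ copies of $a'$. If $z$ is the middle entry of $x$, the $\ell^2$-TV functional satisfies

$$J(x)\ge\tfrac12d(z,b)^2+\alpha\big(d(z,a)+d(z,a')\big)-\alpha^2/H.\tag{4.1}$$

To see this, pick the entry of the left block that is nearest to $a$, say at distance $t$. This block and its edge to $z$ contribute at least $Ht^2/2+\alpha(d(z,a)-t)$. Minimize in $t$, and treat the right block in the same way.

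Let $x^0$ be the data with $b$ replaced by $a$, and let $U=\{d(z,a)<\varepsilon\}$. Then $J(x^0)-3\alpha\varepsilon=\frac12d(a,b)^2$. Replacing $b$ by $a'$ instead gives the smaller value $\frac12d(a',b)^2$.

Now let $\alpha\to\infty$ with $H\ge\alpha^3$. By (4.1), $J-3\alpha\varepsilon$ stays bounded above only if $z$ approaches the segment from $a$ to $a'$. Hence its minimum over $\partial U$ has lower limit at least $\frac12d(m,b)^2$. Its minimum over $\overline U$ has lower limit at least $\frac12d(a,b)^2$. So $U$ is a trap for large $\alpha$.

The optimal constant in (B) therefore lies between $2/3$ and $\pi/4\approx0.785$.

**Example 4.5 (images on a mask).** Take the twelve boundary pixels of a $5\times3$ rectangle. Six alternate pixels of this ring are not corners; we call them feet. Attach a straight outward arm of $H$ pixels to each foot. With the usual neighborhood relation in $\mathbb Z^2$, this domain has $\Delta=3$.

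Let $r\le2/3$ and $\alpha r>12$. Choose $H$ so large that $s=r-\alpha/H$ satisfies $\alpha s>12$. Let $e_1,\dots,e_6\in T_oS^2$ be unit vectors at consecutive angles $\pi/3$. The data are $o$ on the ring and $\exp_o(re_k)$ on the $k$th arm. Let $x^0$ be $o$ on the ring and $\exp_o(se_k)$ on the $k$th arm.

For $\ell^2$-TV we define forces as follows. On the two ring edges from foot $k$ to foot $k+1$, the force on the earlier pixel is $\alpha(e_{k+1}-e_k)$, which has length $\alpha$. On the $j$th edge of an arm, $j=0,\dots,H-1$, the force on the inner pixel points radially outward and has length $\alpha(1-j/H)$. This system is balanced, since $e_{k-1}+e_{k+1}=e_k$.

On the ring, $Z=0$ and $Q_i(v)=|v|^2$. On the arms, Lemma 3.7(ii) applies. By Lemma 3.6, $x^0$ is a strict local minimizer.

Now move each foot $k$ and the next ring pixel to $\exp_o(se_k)$. This changes $J$ by $6\big(s^2-\alpha(s-\ell(s))\big)$, where $\sin(\ell/2)=\frac12\sin s$. We have

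$$\ell'(s)=\big(1+\tfrac34\tan^2s\big)^{-1/2}\le1-s^2/4\qquad(0\le s\le2/3).$$

So $s-\ell(s)\ge s^3/12$, and the change is negative. A small ball around $x^0$ is thus a trap.

Hence (B) does not extend to $\Delta=3$, and on such domains the bound on $\alpha$ in (C) is optimal up to a constant factor for $r\le2/3$.

## 5. Conclusion and future research

We have extended the global convergence theorem of [14] to non-convex functionals on manifolds with positive curvature. The conditions are explicit and independent of the number of pixels.

Some questions remain open. The exact radii for signals and for exponents between $1$ and $2$ are not determined. The domain in Example 4.5 is not a rectangle, and we do not know whether a bound on $\alpha$ is needed for $\ell^2$-TV on full rectangular images. Finally, our proofs use the smooth structure, so they do not cover singular $\mathrm{CAT}(\kappa)$ spaces.

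## References

[1] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139:655–673, 2011.

[2] M. Bačák. Computing medians and means in Hadamard spaces. *SIAM J. Optim.*, 24:1542–1566, 2014.

[3] R. Bergmann, F. Laus, G. Steidl, and A. Weinmann. Second order differences of cyclic data and applications in variational denoising. *SIAM J. Imaging Sci.*, 7:2916–2953, 2014.

[4] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29:207–239, 2019.

[5] A. Fardoun and R. Regbaoui. Regularity and uniqueness of $p$-harmonic maps with small range. arXiv:1203.2101.

[6] L. Giacomelli, M. Łasica, and S. Moll. Total variation flow of curves in Riemannian manifolds. arXiv:2511.08459, 2025.

[7] P. Grohs and M. Sprecher. Total variation regularization on Riemannian manifolds by iteratively reweighted minimization. *Inf. Inference*, 5:353–378, 2016.

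[8] W. Jäger and H. Kaul. Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Math.*, 28:269–291, 1979.

[9] W. Kendall. Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. *Proc. London Math. Soc.*, 61:371–406, 1990.

[10] J. M. Lee. *Introduction to Riemannian Manifolds*. Second edition, Springer, 2018.

[11] A. Lytchak and A. Petrunin. Short retractions of CAT(1) spaces. *Proc. Amer. Math. Soc.*, 149, 2021.

[12] S. Ohta and M. Pálfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calc. Var. Partial Differential Equations*, 54:1591–1610, 2015.

[13] N. Pischke. Weak convergence of the stochastic proximal point method in metric spaces. arXiv:2605.20805, 2026.

[14] A. Weinmann, L. Demaret, and M. Storath. Total variation regularization for manifold-valued data. *SIAM J. Imaging Sci.*, 7:2226–2257, 2014. arXiv:1312.7710.
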